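# Extracted Decision Trees Are Exact for a Nearby Input Distribution

Claude

*Autonomous unpublished manuscript*

A decision tree extracted from a blackbox model should reflect the model rather than the points on which it was queried. Bastani, Bastani and Kim prove that their extracted tree converges to the exact greedy tree. They assume a regular density and unique optimal splits, and their sample size is unspecified. We prove a finite-sample guarantee for every blackbox and every input distribution. With $n$ queries per node, $d$ features and $k$ leaves, each decision of their algorithm is exactly greedy under a distribution within relative entropy $O(\log(dkn)/n)$ of the true one at that node. These distributions cannot always be reconciled across nodes. However, if the queries are pooled, then the whole output is the exact greedy tree of one nearby distribution. For binary features, the query complexity of this guarantee is optimal up to a constant among all adaptive algorithms. The original theorem follows, with both assumptions removed and with exponentially small failure probability.

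*Key words:* interpretability, decision trees, model extraction, backward stability, query complexity

## 1. Introduction

Experts who audit a predictive model often read a small decision tree in its place. They draw conclusions from which feature appears at the root and from which subpopulations receive their own subtrees. Because the tree is fitted to finitely many queries, they need to know how far these choices are driven by sampling.

Bastani, Bastani and Kim (henceforth BBK) answer this question by comparison with the *exact tree*, which greedy splitting would produce from unlimited data. Their main result (Theorem 2 in their paper) assumes that the input distribution $P$ has a continuous, bounded, compactly supported density, and that all optimal splits and labels are unique. It states that for every $\epsilon,\delta>0$, some number $n$ of samples per node makes the two trees agree on a $1-\epsilon$ fraction of inputs with probability $1-\delta$.

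This $n$ depends on the unknown instance, and for good reason. Take two independent binary features with means near $0.6$, and the blackbox $x_1x_2$. The exact stump predicts the value of whichever feature has the smaller mean. The two candidate stumps disagree on about 48% of inputs, yet no fixed sample size distinguishes them as the means approach each other.

In this example, though, the "wrong" stump is the exact tree of an almost identical population. We show that this is a general phenomenon, and that it sets in at a sample size that can be computed in advance. The blackbox is never altered. Only $P$ is perturbed, and in BBK's method $P$ is itself an estimate from data.

### 1.1. Contributions

**Active extraction.** We analyze BBK's algorithm without changing it. For $m$ classes, it suffices to take
$$n=O\big(\epsilon^{-2}[m\log(m/\epsilon)+\log(dk/\delta)]\big)$$
for every split, every label and the order of growth to be exactly greedy, after the distribution at each node is moved by at most $\epsilon$ in total variation (Theorem 2). We need no density, uniqueness, margin or minimum node mass. BBK's theorem is a consequence (Corollary 1).

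**Pooled extraction.** Drawing fresh points at each node can yield a tree that is exact for no single nearby distribution (Proposition 1). Sharing one sample repairs this with a comparable budget (Theorem 3). Errors do not compound with depth: the budget per leaf is at most logarithmic in $k$.

**Optimality.** For binary features and labels, reaching relative entropy $r$ takes $\Theta(k\log d/r)$ queries, in the parameter range of Theorem 1.

### 1.2. Related Work

**Convergence of splits.** Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtain cube-root asymptotics for a threshold under smoothness and identification conditions. Cattaneo et al. (2025) show how differently splits behave when identification fails. Scornet et al. (2015, Lemma 3) allow ties. They prove convergence to the set of population cuts, without a rate, for additive models with uniform inputs, and this is the closest precursor of Corollary 1. Domingos and Hulten (2000) and Zhou et al. (2018) sample until the best split separates from its competitors, at a cost that grows as the gap closes.

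**Predictive guarantees.** Other work bounds the risk or size of greedy trees under structural conditions (Mazumder and Wang 2023, Xu et al. 2026, Soltani Moakhar et al. 2026). For such purposes it is typically enough that each gain be nearly maximal. Proposition 1 shows that nearly maximal gains do not make a tree exact for a nearby distribution. We know of no earlier guarantee of the latter kind.

**Techniques.** Viewing an output as the exact solution of a nearby problem is the backward error analysis of Wilkinson (1963). Our perturbed distribution is a conditional mean of the empirical measure, the device behind Csiszár's (1984) Sanov bound for convex sets. Lemma 3 is a stratified form of his argument. Adjoining auxiliary statistics to make level sets convex is familiar from property elicitation (Lambert et al. 2008). We also use a moment bound of Agrawal (2020).

## 2. Problem Formulation

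Let $\mathcal X$ be $\mathbb R^d$ or $\{0,1\}^d$, let $f:\mathcal X\to[m]$ be measurable, and let $P$ be any distribution on $\mathcal X$. As in BBK, $P$ is known and $f$ can only be queried. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. By Pinsker's inequality, $\mathrm{KL}\le r$ implies total variation distance at most $\sqrt{r/2}$.

**Definition 1.** A *split* on feature $i$ is a set $A=\{x_i\le t\}$ or $A=\{x_i<t\}$, where $t\in[-\infty,\infty]$. Each node $N$ has a *cell* $C_N$. The root has cell $\mathcal X$, and splitting $N$ by $A$ gives children with cells $C_N\cap A$ and $C_N\setminus A$.

Strict inequalities matter only when $P$ has atoms. Leaving a pure node unsplit corresponds to using a trivial split.

For a distribution $Q$, let $v_Q(B)=(Q(B\cap\{f=y\}))_{y\in[m]}$. Let $\Phi(v)=\|v\|_2^2/\|v\|_1$, with $\Phi(0)=0$. The Gini gain (Breiman et al. 1984) of $A$ in the cell $C$ is
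$$G(A,C;Q)=\frac{\Phi(v_Q(C\cap A))+\Phi(v_Q(C\setminus A))-\Phi(v_Q(C))}{Q(C)},\tag{1}$$
and we set it to zero if $Q(C)=0$.

**Definition 2.** In *greedy growth*, each node $N$ is assigned a distribution $Q_N$ when it is created. In each of $k-1$ steps, we choose an eligible leaf $N$ and a split $A$ maximizing $G(A,C_N;Q_N)$. Each new child is labeled with a most frequent class in its cell under $Q_N$.

We allow two eligibility rules. In *best-first* growth, every leaf is eligible. In *complete* growth, only the first leaf in breadth-first order is eligible, and $k=2^D$. This gives a complete tree with $D$ levels of splits, which is the case covered by BBK's theorem.

**Definition 3.** A tree is *exact for $Q$* if greedy growth can produce it with $Q_N=Q$ at every node.

- It is *$r$-globally exact* if it is exact for some $Q$ with $\mathrm{KL}(Q\|P)\le r$.
- It is *$r$-locally exact* if greedy growth can produce it with $\mathrm{KL}(Q_N\,\|\,P|C_N)\le r$ whenever $P(C_N)>0$, and with $Q_N=P$ otherwise.

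## 3. Decision Tree Extraction

**Active algorithm.** BBK run greedy growth with $Q_N$ equal to the empirical distribution of $n$ fresh points from $P|C_N$. At null cells we take $Q_N=P$. Ties may be broken in any way, including the position of a threshold between consecutive sample values.

**Pooled algorithm.** Fitting a model to one synthetic sample is an old idea (Domingos 1997). We only need to specify how thresholds are placed. Say that a set $\mathcal S$ of splits *resolves* a sample if every split contains the same sample points as some member of $\mathcal S$ on the same feature.

**Lemma 1.** *For every distribution and every integer $M\ge1$, there is a set of at most $2M$ splits per feature that resolves $n$ independent draws with probability at least $1-dn^2/(2M)$.*

The set consists of quantile splits (Appendix B.1). Given a budget $n_{\rm tot}$ and $\delta\in(0,1)$, the pooled algorithm proceeds as follows.

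1. Take $\mathcal S$ from Lemma 1 with $M=\lceil dn_{\rm tot}^2/\delta\rceil$, so that $|\mathcal S|\le4d^2n_{\rm tot}^2/\delta$. For binary features, instead take all $d+2$ splits.
2. Fix a priority order on pairs (node position, split) in which pairs using $\mathcal S$ come first.
3. Query $f$ at $n_{\rm tot}$ independent draws from $P$, with empirical distribution $\hat P$.
4. Run greedy growth over $\mathcal S$ with every $Q_N=\hat P$. Break ties in gain by priority, and ties in labels by the smallest class.

When $\mathcal S$ resolves the sample, this is ordinary CART with a particular tie-breaking rule.

## 4. Theoretical Guarantees

### 4.1. Binary Features

We start with the case in which our bounds match.

**Theorem 1 (Binary Features).** *There are absolute constants $c,C>0$ with the following property. Let $m=2$, $k=2^D\ge2$, $0<r\le c/D^2$ and $d\ge C\log(k/r)$. The number of queries needed to return an $r$-globally exact complete tree with probability $2/3$, for every $P$ and $f$ on $\{0,1\}^d$, is*
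$$\Theta\!\left(\frac{k\log d}{r}\right).$$
*The lower bound holds for uniform $P$ and arbitrary adaptive randomized queries, even if an $r$-locally exact tree is also accepted.*

The upper bound is Theorem 3 below with $|\mathcal S|=d+2$. We prove the lower bound in Appendix A.

### 4.2. General Features

**Main results.** The next two theorems hold for all $P$ and $f$, all sample sizes, all $\delta\in(0,1)$, and both eligibility rules.

**Theorem 2 (Active Extraction).** *With probability at least $1-\delta$, the active algorithm returns an $r$-locally exact tree, where*
$$r=\frac2n\left[(m+1)\log(n+1)+\log\frac{8dk}{\delta}\right].$$

**Theorem 3 (Pooled Extraction).** *With probability at least $1-\delta$, the pooled algorithm returns a tree $T$ that is exact for a distribution $Q$ with*
$$\mathrm{KL}(Q\|P)\le r:=\frac{2}{n_{\rm tot}}\left[k\log(4|\mathcal S|)+km+\log\frac2\delta\right].$$
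*Moreover, greedy growth under $Q$, over all splits and with the same tie-breaking rule, returns $T$, and $v_Q(C_N)=v_{\hat P}(C_N)$ at every node.*

Thus the guarantee does not come from manufacturing ties. Every node size, gain and accuracy computed from the sample is also a population value under $Q$. For fixed $m$ and $\delta$, and in the range of Theorem 1, both query bounds are optimal up to a factor $O(\log(dk/r)/\log d)$.

**Convergence.** Say that $T$ is an *$\epsilon$ approximation* of $T^*$ if $P(T\ne T^*)\le\epsilon$.

**Corollary 1.** *Consider complete growth. For every $P$, $f$, $D$ and $\epsilon>0$, there is $\kappa>0$ such that every $\kappa$-locally or $\kappa$-globally exact tree is an $\epsilon$ approximation of a tree that is exact for $P$. Hence, for every $n$, the active algorithm returns such an approximation with probability at least*
$$1-8dk\,(n+1)^{m+1}e^{-n\kappa/2}.$$

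The proof is in Appendix B.2. Under BBK's two assumptions, all exact trees agree almost everywhere, so we recover their theorem. The instance enters only through $\kappa$, which measures the sensitivity of the exact tree to its input distribution.

**The need for pooling.** The word "locally" cannot be replaced by "globally" in Theorem 2.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for all large $n$, some $P$ and $f$ on $2n+3$ binary features have the following property. With probability at least $1/20$, the complete tree with $D=3$ returned by the active algorithm is not $c$-globally exact.*

On the same instance, Theorem 3 gives $r=O(\log n/n)$ from $n$ pooled queries, for fixed $\delta$. The proof is in Appendix B.3.

### 4.3. Proof Overview

We do not follow errors down the tree. Instead, we average all samples that lead to the same output. For an event $E$ of positive probability, define
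$$Q_E=\mathbb E[\hat P\mid E].$$
The set of distributions with a given greedy tree need not be convex, so we also fix the class counts in the leaves. Averaging then preserves the gain of each chosen split, and cannot raise a competitor above it.

**Lemma 2.** *If $v_{\hat P}(C)$ is constant on $E$, then every split $A$ satisfies*
$$G(A,C;Q_E)\le\mathbb E[G(A,C;\hat P)\mid E].$$
*Equality holds if $v_{\hat P}(C\cap A)$ is also constant on $E$.*

The average is close to $P$ unless $E$ is very unlikely.

**Lemma 3.** *Draw $n$ independent points from $P$. Let $\pi$ and $\hat\tau$ be the true and empirical probability vectors of a finite partition of $\mathcal X$. Suppose $E\subseteq\{\hat\tau=\tau\}$ has positive probability and is invariant under permutations of the sample. Then*
$$n\,\mathrm{KL}(Q_E\|P)\le n\,\mathrm{KL}(\tau\|\pi)+\log\frac1{\Pr[E\mid\hat\tau=\tau]}\le\log\frac1{\Pr[E]}.$$

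Both lemmas are proved in Appendix B.1. It remains to show that the event that actually occurs is seldom too unlikely.

### 4.4. Proof of Theorem 2

Fix a node $N$ with $P(C_N)>0$, and condition on everything preceding its sample. Let $\delta'=\delta/(2k)$. The *table* of a split $A$ is $(v_{\hat P}(A),v_{\hat P}(A^c))$, which takes at most $(n+1)^{2m}$ values. Let $E_{A,\tau}$ be the event that $A$ maximizes the empirical gain at $N$ and has table $\tau$. Call $(A,\tau)$ *rare* if $\Pr[E_{A,\tau}]<e^{-nr}$.

***Excluding rare pairs.*** There may be uncountably many splits, so a direct union bound is unavailable. Apply Lemma 1 to $P|C_N$ with $M=\lceil dn^2/\delta'\rceil$. The resulting grid resolves the sample except with probability $\delta'/2$.

Fix a feature, a grid split $A_0$ on it, and a table $\tau$. Let $\mathcal R$ be the family of splits $A\supseteq A_0$ on this feature for which $(A,\tau)$ is rare. Suppose that $A_0\subseteq A'\subseteq A$, and that both $E_{A_0,\tau}$ and $E_{A,\tau}$ occur. Then $A\setminus A_0$ contains no sample point, so $E_{A',\tau}$ occurs too. Thus the events $E_{A_0,\tau}\cap E_{A,\tau}$ increase as $A$ shrinks.

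If $\mathcal R$ is nonempty, it contains a nonincreasing sequence that is eventually inside each of its members, because they are half-lines in one coordinate. By continuity of probability,
$$\Pr\Big[\bigcup_{A\in\mathcal R}(E_{A_0,\tau}\cap E_{A,\tau})\Big]\le e^{-nr}.$$
The same argument applies to splits $A\subseteq A_0$.

On a resolved sample, $E_{A,\tau}$ implies $E_{A_0,\tau}$ for some grid split on the same feature. Since $M\le2dn^2/\delta'$ and $e^{nr}=(n+1)^{2m+2}(4d/\delta')^2$, the probability that any rare pair occurs is at most
$$\delta'/2+4dM(n+1)^{2m}e^{-nr}\le\delta'.$$
There are $2k-1$ nodes. Hence, with probability at least $1-\delta$, no rare pair occurs at any of them.

***Constructing the distributions.*** Let $A$ be the split used at $N$, or any empirical maximizer if $N$ is never split. Let $\tau$ be its table, and set $Q_N=Q_{E_{A,\tau}}$. Lemma 3 gives $\mathrm{KL}(Q_N\|P|C_N)\le r$.

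By Lemma 2, $A$ maximizes the gain under $Q_N$, and this maximum equals the empirical maximum. The class vectors of the two children also equal their empirical values. Therefore every choice of leaf, split and label made by the algorithm is valid for the distributions $Q_N$. □

### 4.5. Proof of Theorem 3

Write $n=n_{\rm tot}$. The sample is resolved except with probability $\delta/2$.

Fix an unlabeled tree $T$ with $k$ leaves and splits in $\mathcal S$. There are at most $(4|\mathcal S|)^k$ such trees. The leaves of $T$ and the classes of $f$ partition $\mathcal X$ into $km$ sets, with true and empirical probability vectors $\pi$ and $\hat\tau$. Let $E_{T,\tau}$ be the event that the sample is resolved, the algorithm returns $T$, and $\hat\tau=\tau$. We discard the finitely many such events that have probability zero.

***Proving exactness.*** Let $E=E_{T,\tau}$. Every node cell is a union of leaf cells, so its class vector is constant on $E$ and has the same value under $Q_E$. In particular, the labels and the gains of the splits of $T$ are constant on $E$.

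The order of growth is also constant on $E$. Indeed, each step selects the best currently eligible split of $T$, as determined by these gains and the fixed priorities.

Consider one step, and let $g$ be the gain of the chosen pair. Because the sample is resolved, every competing pair has empirical gain at most $g$ throughout $E$, whether or not its split lies in $\mathcal S$. A competitor of higher priority has gain strictly below $g$ throughout $E$. By Lemma 2, both the weak and the strict inequalities hold under $Q_E$, while the chosen pair still has gain $g$. By induction on the steps, greedy growth under $Q_E$ returns $T$ with the same labels.

***Bounding the divergence.*** Call $\tau$ *bad* for $T$ if $\mathrm{KL}(Q_{E_{T,\tau}}\|P)>r$. For bad $\tau$, Lemma 3 gives
$$\Pr[E_{T,\tau}\mid\hat\tau=\tau]\le\min\{1,e^{n\mathrm{KL}(\tau\|\pi)-nr}\}\le e^{n\mathrm{KL}(\tau\|\pi)/2-nr/2}.$$

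Agrawal (2020, Theorem I.3) proves that for $n$ independent draws from a distribution $\pi$ on $K$ symbols,
$$\mathbb E\,e^{t\,\mathrm{KL}(\hat\tau\|\pi)}\le(1-t/n)^{-(K-1)}\qquad(0\le t<n).$$
Taking $t=n/2$ and $K=km$, we obtain
$$\sum_{\tau\text{ bad}}\Pr[E_{T,\tau}]\le2^{km}e^{-nr/2}.$$
Summing over $T$ gives at most $(4|\mathcal S|)^k2^{km}e^{-nr/2}\le\delta/2$. □

**Remark 1.** These proofs, and that of Corollary 1, use only the continuity, homogeneity and convexity of $\Phi$. They apply to any continuous concave impurity $h$, such as entropy, on taking $\Phi(v)=-\|v\|_1h(v/\|v\|_1)$.

## 5. Conclusion

With a budget fixed in advance, an extracted tree is what unlimited data would have produced for a nearly identical population. This holds node by node for active extraction, and for the whole tree at once for pooled extraction.

The perturbed distribution depends on the blackbox and on the output, and it need not be a Gaussian mixture. Two runs may also still disagree when the exact tree is sensitive to $P$. We leave open whether the extra logarithm is necessary for real-valued features when $d$ is small.

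# Appendix

## A. Proof of the Lower Bound in Theorem 1

We write features as $\pm1$ and labels as $0,1$, and let $P$ be uniform. Set
$$\epsilon=\sqrt r,\qquad u=8\epsilon,\qquad\gamma=64u,\qquad\beta=\frac1{8D}.$$
For small enough $c$, we have $\gamma\le\beta/2$.

***The instance.*** Call $a(x)=(x_1,\dots,x_{D-1})$ the *address* of $x$. For each of the $K=k/2$ addresses, draw an independent uniform index $J_a\in\{D,\dots,d\}$. This set has at least $d/2$ elements when $C$ is large. Given $J$, draw the values $f(x)$ independently, with means
$$\eta(x)=\frac12+\beta\sum_{i<D}x_i+\gamma x_{J_{a(x)}}.$$

Call $f$ *regular* if its average is within $\gamma/8$ of the average of $\eta$ on every subcube that fixes at most $D$ coordinates. By Hoeffding's inequality, regularity fails with probability at most
$$2(2d+1)^D\exp(-2^{d-D}\gamma^2/32).$$
For large $C$, we have $2^{d-D}\gamma^2/32\ge2^{d/2}$, and this probability is below $1/10$.

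***Step 1: Nearby distributions force the splits.*** Under a distribution on a cell, define the *strength* of a feature as $\sqrt{G/2}$. Features fixed by the cell and trivial splits have strength zero. For a free feature $i$, with $w=\Pr[x_i=1]$, equation (1) gives
$$\sqrt{G/2}=\frac{|\mathrm{Cov}(\mathbb I[x_i=1],f)|}{\sqrt{w(1-w)}}.$$

First evaluate this expression under the uniform distribution, with $\eta$ in place of $f$.

- In a cell that fixes only a proper subset of the address bits, every free address bit has strength $\beta$. All other features have strength at most $\gamma$.
- In the cell of a full address $a$, feature $J_a$ has strength $\gamma$. All other features have strength zero.

In both cases the gap is at least $\gamma$. Replacing $\eta$ by a regular $f$ changes each strength by at most $\gamma/8$.

Now move the distribution on the cell by at most $u\le1/8$ in total variation. The covariance changes by at most $3u$, and its absolute value stays at most $1/4$. The factor $(w(1-w))^{-1/2}$ stays in $[2,2+u]$. Hence each strength changes by at most a further $7u$.

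Since $\gamma/8+7u<\gamma/4$, a greedy split must use a free address bit in the first case, and $J_a$ in the second.

***Step 2: A valid tree reveals most indices.*** Suppose that $f$ is regular. If the output is $r$-locally exact, Step 1 applies along every path.

Suppose instead that it is exact for $Q$ with $\mathrm{KL}(Q\|P)\le r$. Call $N$ *distorted* if
$$\sum_{x\in C_N}|Q(x)-P(x)|>uP(C_N).$$
At a nonempty undistorted node, $Q|C_N$ is within $u$ of $P|C_N$ in total variation. The topmost distorted nodes have disjoint cells, so their total $P$-mass is at most $2\epsilon/u=1/4$. Step 1 applies along the paths of all remaining inputs.

In either case, for at least $3K/4$ addresses $a$, the tree contains the cell of $a$ and splits it on $J_a$. Thus the output determines a guess for $J$ that is correct in at least $3K/4$ positions, with probability at least $2/3-1/10>1/2$.

***Step 3: Counting information.*** A guess independent of $J$ achieves this with probability at most $p_0=2^K(2/d)^{3K/4}$. By Fano's argument (data processing applied to the success indicator), the mutual information $I$ between $J$ and the algorithm's transcript satisfies
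$$I\ge\tfrac12\log(1/p_0)-\log2\ge\tfrac K4\log d,$$
where the last inequality holds for large $C$.

Let $\eta_0$ be $\eta$ with $\gamma$ set to zero. It does not depend on $J$, and it lies in $[3/8,5/8]$. Given $J$ and the past, the answer at a new point $x$ has divergence at most $\gamma^2/(\eta_0(x)(1-\eta_0(x)))\le5\gamma^2$ from $\mathrm{Bernoulli}(\eta_0(x))$. Repeated queries contribute nothing. By the chain rule, $q$ queries give $I\le5\gamma^2q$. Therefore
$$q\ge\frac{K\log d}{20\gamma^2}=\Omega\!\left(\frac{k\log d}{r}\right).\qquad\square$$

## B. Proofs for General Features

### B.1. Technical Lemmas

*Proof of Lemma 1.* For feature $i$, let $F_i^{-1}$ be the marginal quantile function. Take the two trivial splits, and both types of split at each threshold $F_i^{-1}(j/M)$, $1\le j<M$.

Represent the sample values of this feature as $F_i^{-1}(U_1),\dots,F_i^{-1}(U_n)$, with independent uniform $U_\ell$. Except with probability $\binom n2/M$, the $U_\ell$ lie in distinct intervals $((j-1)/M,j/M]$. In that case, any two sample values $z<z'$ have a grid threshold in $[z,z']$, and one of its two splits separates them. Applying this to consecutive distinct values shows that the feature is resolved. A union bound over features finishes the proof. □

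*Proof of Lemma 2.* On the nonnegative orthant, $\Phi$ is a sum of quadratic-over-linear functions, so it is convex. It is continuous at zero because $0\le\Phi(v)\le\|v\|_1$. Also, $v_{Q_E}(B)=\mathbb E[v_{\hat P}(B)\mid E]$ for every $B$.

The denominator and the subtracted term in (1) are constant on $E$. Jensen's inequality for the other two terms gives the bound. If $v_{\hat P}(C\cap A)$ is constant too, then every term is constant. □

*Proof of Lemma 3.* Let $B_1,\dots,B_K$ be the partition. Fix an assignment of $n\tau_j$ sample indices to each $B_j$, and let $F$ be the event that every point falls in its assigned set. By permutation invariance,
$$\Pr[E\mid F]=\Pr[E\mid\hat\tau=\tau]=:p,\qquad\mathbb E[\hat P\mid E\cap F]=Q_E.$$

Given $F$, the points are independent with laws $P|B_j$. Conditioning further on $E$ gives a joint law at divergence $\log(1/p)$ from this product. Under that law, the points assigned to $B_j$ have a common marginal $Q_j$. Divergence from a product measure is at least the sum of the marginal divergences, so
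$$\sum_{j:\tau_j>0}n\tau_j\,\mathrm{KL}(Q_j\,\|\,P|B_j)\le\log(1/p).$$

Since $Q_E=\sum_j\tau_jQ_j$, the chain rule gives
$$\mathrm{KL}(Q_E\|P)=\mathrm{KL}(\tau\|\pi)+\sum_{j:\tau_j>0}\tau_j\,\mathrm{KL}(Q_j\,\|\,P|B_j).$$
This proves the first inequality.

For the second, $\Pr[\hat\tau=\tau]$ equals $e^{-n\mathrm{KL}(\tau\|\pi)}$ times the probability of the same counts when sampling from $\tau$. Hence $\Pr[E]\le p\,e^{-n\mathrm{KL}(\tau\|\pi)}$. □

### B.2. Proof of Corollary 1

Suppose no such $\kappa$ exists. Then there are trees $T_j$, each $(1/j)$-locally or $(1/j)$-globally exact, none of which is an $\epsilon$ approximation of a tree exact for $P$.

Pass to a subsequence along which, at every node position, the feature and label are constant and the splits $A_{N,j}$ are monotone under inclusion. A monotone limit of splits on one feature is again a split $A_N$. This defines a limit tree $T^*$. The indicators of all splits and cells converge pointwise, so $P(T_j\ne T^*)\to0$.

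We claim that $T^*$ is exact for $P$. At an internal node whose limiting cell is null, all splits and child labels are allowed.

At any other internal node $N$, let $R_j$ be the distribution witnessing exactness of $T_j$, conditioned on the cell $C_{N,j}$. By Pinsker's inequality and convergence of the cells, $R_j\to R:=P|C_N$ in total variation. For every split $A$, we have
$$G(A,\mathcal X;R_j)\le G(A_{N,j},\mathcal X;R_j).$$
The class vectors on both sides converge, and $\Phi$ is continuous. Thus $G(A,\mathcal X;R)\le G(A_N,\mathcal X;R)$. The weak inequalities defining the child labels pass to the limit in the same way. So $T^*$ is exact for $P$, which is a contradiction.

The probability bound follows by solving $r=\kappa$ for $\delta$ in Theorem 2. □

### B.3. Proof of Proposition 1

***The instance.*** We use labels $y=\pm1$. Each point has a uniform *side* $\sigma=\pm1$. With probability $n^{-1/2}$, the point is *special* and has a uniform label. Otherwise, its label is $\sigma$ with probability $3/4$ and $-\sigma$ with probability $1/4$. In the last case we call it a *dissenter* and give it a uniform index in $[n]$.

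Let $Z_s$ be the set of special points on side $s$. Let $W_{s,j}$ be the union of $Z_s$ and the dissenters of index $j$ on side $s$. The features are as follows.

- $x_1=\sigma$.
- $x_2$ indicates dissent.
- $x_3$ equals $y$ on special points, and is an independent uniform sign elsewhere.
- For each $(s,j)$, the feature $z_{s,j}$ equals $-\sigma$ on $W_{s,j}$ and $\sigma$ elsewhere.

A point is special exactly when $x_2=0$ and $z_{\sigma,1}\ne\sigma$. Thus the features determine the label, which defines $f$.

***Comparing root splits.*** Under a distribution $Q$ charging both sides, let $\mu_\pm$ be the mean labels on the two sides, and let $\bar\mu=(\mu_++\mu_-)/2$. Up to a term independent of the split, the root gain is the sum over the two children $B$ of $(\int_By\,dQ)^2/(2Q(B))$. By convexity, the gain of $z_{s,j}$ minus that of $x_1$ is at least its linearization,
$$-s(\mu_+-\mu_-)\int_{W_{s,j}}(y-\bar\mu)\,dQ.\tag{2}$$
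The remainder is $O(Q(W_{s,j})^2)$ when the children of both splits have masses bounded away from zero.

***The extracted tree.*** In the root sample, $\mu_+-\mu_-\to1$ in probability. Both $\bar\mu$ and $\max_{s,j}\hat P(W_{s,j})$ are $O_p(n^{-1/2})$. The largest number of sampled dissenters sharing an index is $O_p(\log n)$.

Let $S_s$ be the sum of the sampled labels in $Z_s$. Uniformly in $j$, $n$ times the gain difference above equals
$$-s(\mu_+-\mu_-)S_s+O_p(\log n).$$
The pair $n^{-1/4}(S_-,S_+)$ converges to independent, centered, nondegenerate normals. The gains of $x_2$ and $x_3$ tend to zero. So the root uses $x_1$ with probability tending to $1/4$.

With probability tending to one, both children then use $x_2$, since it is the only feature there whose gain does not vanish. In each cell $\{x_1=s,x_2=0\}$, every $z_{s,j}$ isolates $Z_s$ and has empirical gain of order $n^{-1/2}$. The gain of $x_3$ is $O_p(1/n)$, and all other features are constant. Hence $Z_s$ becomes a leaf, up to a $P$-null set.

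The labels of these two leaves come from fresh, independent samples, and are asymptotically uniform. Therefore, with probability tending to $1/16$, the root uses $x_1$ and each $Z_s$ is a leaf labeled $-s$.

***No nearby distribution explains this tree.*** Suppose the tree is exact for $Q$ with $\mathrm{KL}(Q\|P)\le c$. Then $Q\ll P$. For small enough $c$, Pinsker's inequality gives $\mu_+>\mu_-$, and the dissenters on each side have positive $Q$-mass.

By symmetry, assume $\bar\mu\le0$. The label of $Z_-$ implies $\int_{Z_-}y\,dQ\ge0$. Choose $j$ so that the dissenters of index $j$ on side $-1$ have positive $Q$-mass. They all have $y=1$, so $\int_{W_{-,j}}(y-\bar\mu)\,dQ>0$. By (2), $z_{-,j}$ has strictly larger root gain than $x_1$, which is a contradiction. □
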